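# A Maximin Share Characterization of Maximum Nash Welfare for Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible goods are divided among $n$ agents with additive utilities, the maximum Nash welfare (MNW) rule gives each agent a fraction $\pi_n=2/(1+\sqrt{4n-3})$ of her maximin share. We ask which other welfarist rules do so, for welfare functions that are strictly increasing on positive utilities and profiles in which all agents can receive positive utility. For $n\ge3$ there are none, even among discontinuous welfare functions, and this characterization is stable with a Hölder exponent that cannot exceed $1/2$. For two agents, and for pairwise maximin shares, the characterization fails: certain perturbations of MNW that are periodic under multiplication by the golden ratio have exactly the same guarantee.

## 1 Introduction

Fairness in the allocation of indivisible goods is usually measured in one of two ways. An agent may compare her bundle with those of the others, as in *envy-freeness up to one good (EF1)*. Alternatively, she may compare it with her *maximin share (MMS)*, the utility that she can secure by splitting the goods into $n$ bundles and receiving the worst one [Budish, 2011]. The *maximum Nash welfare (MNW)* rule, which maximizes the product of the utilities, comes with guarantees of both kinds. Caragiannis et al. [2019] proved that it satisfies EF1 and gives every agent at least the fraction
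$$\pi_n=\frac{2}{1+\sqrt{4n-3}}$$
of her maximin share, and that this fraction is tight for MNW.

The first guarantee is known to single out MNW among *welfarist rules*, which maximize some function of the agents' utilities. Suksompong [2023] proved this for additive welfare functions, and Yuen and Suksompong [2023] for all welfare functions that are continuous and strictly increasing on positive utilities. Celine, Suksompong, and Yuen [2026] examined restricted classes of profiles. Celine, Suksompong, and Teh [2026] replaced EF1 by envy-freeness or proportionality up to any fixed number of goods.

The second guarantee looks like a poor candidate for a characterization. It tends to zero as $n$ grows, and it does not imply proportionality up to any fixed number of goods. One might therefore expect it to be shared by many rules. Does any welfarist rule other than MNW guarantee the fraction $\pi_n$ of the maximin share?

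We show that the answer depends on the arithmetic of $\pi_n$. Like Yuen and Suksompong [2023], we consider additive utilities, welfare functions that are strictly increasing on positive utilities, and profiles in which all agents can receive positive utility.

- For $n\ge3$, the answer is no (Theorem 4). This result needs no continuity assumption and uses only profiles with at most $2n-1$ goods. It extends to maximin shares within groups of any fixed size $k\ge3$.
- For $n=2$, and for pairwise maximin shares with any $n$, other rules match MNW (Theorem 6). They can even be additive, symmetric, and strictly concave. The exception arises because $1/\pi_2$ is the golden ratio, which is an algebraic unit, whereas $1/\pi_k$ is not a unit for any $k\ge3$.
- For fixed $n\ge3$, a rule that guarantees the fraction $\pi_n-\epsilon$ locally ranks utility vectors by their product, up to an error $O(\epsilon^\kappa)$ for some $\kappa>0$. The error can be as large as $\Omega(\sqrt\epsilon)$, so no fraction below $\pi_n$ characterizes MNW (Theorem 7).

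## 2 Preliminaries

A *profile* consists of a set of agents $N=\{1,\dots,n\}$, a finite set $G$ of goods, and additive utility functions $u_i:2^G\to\mathbb R_{\ge0}$. An *allocation* $A=(A_1,\dots,A_n)$ is an ordered partition of $G$, and its *utility vector* is $(u_1(A_1),\dots,u_n(A_n))$. A vector is *positive* if all of its entries are. A profile is *positive-admitting* if some allocation has a positive utility vector.

For $G'\subseteq G$, let $\mu_i^k(G')$ be the maximum, over partitions of $G'$ into $k$ bundles, of agent $i$'s utility for the worst bundle. Given $2\le k\le n$, an allocation $A$ is *$\alpha$-MMS$_k$* if
$$u_i(A_i)\ge\alpha\cdot\mu_i^k\Big(\bigcup_{j\in S}A_j\Big)\qquad\text{for all }S\subseteq N\text{ with }|S|=k\text{ and all }i\in S.$$
The case $k=n$ is the usual notion of $\alpha$-MMS, and $k=2$ is the pairwise notion of Caragiannis et al. [2019]. General groups were introduced by Barman et al. [2018].

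Throughout, a *welfare function* is a non-decreasing function $f:[0,\infty)^n\to[-\infty,\infty)$ that is strictly increasing in each coordinate on $(0,\infty)^n$. The *welfarist rule with function $f$* can choose any allocation whose utility vector maximizes $f$. We say that $f$

- *guarantees* $\alpha$-MMS$_k$ if, in every positive-admitting profile, every allocation that can be chosen is $\alpha$-MMS$_k$;
- *weakly guarantees* $\alpha$-MMS$_k$ if, in every positive-admitting profile with at most $n+k-1$ goods, some allocation that can be chosen is $\alpha$-MMS$_k$.

MNW corresponds to $P(x):=x_1\cdots x_n$. In a positive-admitting profile, an MNW allocation restricted to a group of agents is an MNW allocation of their goods. The theorem of Caragiannis et al. [2019] quoted above therefore shows that $P$ guarantees $\pi_k$-MMS$_k$ for every $k$.

Once $k$ is fixed, we write
$$M:=1/\pi_k,\qquad \rho_1:=1+1/M,\qquad \rho_2:=1+M,\qquad a:=\ln\rho_1,\qquad b:=\ln\rho_2 .$$
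These numbers satisfy $\sqrt2<M<k$, $\;1+(k-1)/M=M$, and $1/\rho_1+1/\rho_2=1$.

For distinct agents $i,j$, the vector $T_{ij}(s,t)x$ is obtained from $x$ by multiplying $x_i$ by $s$ and $x_j$ by $t$. We abbreviate $T_{ij}(\rho,1/\rho)$ to $T_{ij}^\rho$. Logarithms of vectors and inequalities between vectors are taken entrywise. The unit vectors are $\mathbf e_1,\dots,\mathbf e_n$, the Euclidean norm is $\|\cdot\|$, and $\Lambda$ is the set of vectors in $\mathbb Z^n$ whose entries sum to zero.

## 3 The Results

### 3.1 Groups of three or more agents

We prepare for the characterization with three lemmas. For a positive vector $z$, let $U(z)$ be the closure in $\mathbb R^n$ of $\{x\in[0,\infty)^n:f(x)\ge f(z)\}$. This set is upward closed because $f$ is non-decreasing.

**Lemma 1.** *Let $2\le k\le n$ and $\alpha\in[1/n,1]$, and suppose that $f$ weakly guarantees $\alpha$-MMS$_k$. Let $z$ be positive and $U=U(z)$.*

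1. *For each $\Theta\ge1$, there is a $\lambda>0$, depending only on $n$ and $\Theta$, such that every $x\in U$ with $x\le\Theta z$ satisfies $x\ge\lambda z$. In particular, all vectors in $U$ are positive.*
2. *If $x\in U$ and $y_i>x_i$ for all $i$, then $f(y)>f(z)$.*
3. *If a profile with at most $n+k-1$ goods has an allocation with utility vector in $U$, then it has an $\alpha$-MMS$_k$ allocation with utility vector in $U$.*

*Proof.* We begin by showing that
$$f\big(T_{ij}(2n+1,\tfrac12)x\big)\ge f(x)\qquad\text{for all positive }x\text{ and }i\ne j.\tag{1}$$
We use a variant of a profile of Yuen and Suksompong [2023]. There are $n$ *large* goods, each worth $2nx_i$ to agent $i$, $x_j/2$ to agent $j$, and $x_l$ to every other agent $l$. One further good is worth $x_i$ to agent $i$ and zero to the others. Some allocation has utility vector $x$.

Suppose that an agent receives no large good. The $k-1$ other agents with the most large goods then hold at least $n(k-1)/(n-1)>k-1$ of them. Her share in the group that she forms with these agents is thus at least her value for a large good, and $\alpha$-MMS$_k$ is violated. Hence, an $\alpha$-MMS$_k$ allocation gives each agent exactly one large good, and its utility vector is at most $T_{ij}(2n+1,\frac12)x$. Since some such allocation maximizes $f$, we obtain (1).

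For part 1, take an integer $r$ with $2^r>2\Theta$, and let $\lambda:=\frac12(2n+1)^{-r(n-1)}$. Suppose that $x\le2\Theta z$ and $x_i\le\lambda z_i$. Raise $x_i$ to $\lambda z_i$ and every other $x_j$ to $2\Theta z_j$, and then apply (1) $r$ times for each $j\neq i$. The welfare does not decrease, and the resulting vector is smaller than $z$ in every entry. Therefore $f(x)<f(z)$. Part 1 follows by passing to the closure.

For part 2, the vector $x$ is a limit of vectors with welfare at least $f(z)$. One of these is at most the positive vector $(x+y)/2$, so $f(y)>f((x+y)/2)\ge f(z)$.

For part 3, note that the profile is positive-admitting by part 1. Multiply all utilities by $t>1$, which does not affect $\alpha$-MMS$_k$. By part 2, the maximum welfare now exceeds $f(z)$, and it is attained by an $\alpha$-MMS$_k$ allocation. There are finitely many allocations, so the same one occurs along a sequence $t\downarrow1$. Its original utility vector lies in $U$. ∎

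The next lemma rests on a parametrized form of the example by which Caragiannis et al. [2019] showed that $\pi_n$ is tight for MNW.

**Lemma 2.** *In the setting of Lemma 1, let $x\in U$, $i\in N$, and $J\subseteq N\setminus\{i\}$ with $|J|=k-1$. Let $H$, $p_j>0$, and $s_j\in(0,1)$, for $j\in J$, be numbers such that*
$$1+\sum_{j\in J}p_j\ \ge\ H\ >\ 1/\alpha .$$
*Then there are a nonempty set $L\subseteq J$ and pairs $(t_j,r_j)\in\{(p_j,1-s_j),(H,s_j)\}$, for $j\in L$, such that $U$ contains the vector $x'$ given by*
$$x'_i=\Big(1+\sum_{j\in L}t_j\Big)x_i,\qquad x'_j=r_jx_j\ \text{ for }j\in L,\qquad x'_l=x_l\ \text{ otherwise}.$$

*Proof.* We construct a profile with $n+k-1$ goods. Each agent $l\notin J$, including $i$, owns one good, which is worth $x_l$ to her. Each agent $j\in J$ owns two goods:

- a *light* good, worth $s_jx_j$ to her and $p_jx_i$ to agent $i$;
- a *heavy* good, worth $(1-s_j)x_j$ to her and $Hx_i$ to agent $i$.

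All other values are zero.

The allocation $A$ that gives every good to its owner has utility vector $x$. In the group $J\cup\{i\}$, agent $i$ can put each heavy good in a bundle of its own and all remaining goods in the last bundle. Her share is thus at least $Hx_i>x_i/\alpha$, so $A$ is not $\alpha$-MMS$_k$. By Lemma 1, some allocation $A'\ne A$ has its utility vector in $U$, and this vector is positive.

Consequently, in $A'$, the agents outside $J\cup\{i\}$ keep their goods, and each agent in $J$ keeps at least one of hers. Let $L$ consist of the agents in $J$ who keep exactly one. If $L$ were empty, agent $i$ would have to keep her own good, giving $A'=A$. For $j\in L$, take the first pair if $j$ loses her light good and the second pair otherwise. The utility vector of $A'$ is then at most $x'$, so $x'\in U$. ∎

We will mostly apply Lemma 2 near the *critical parameters* $H=M$, $p_j=1/M$, and $s_j=1/\rho_2$. At these parameters, the two pairs are $(\rho_1-1,1/\rho_1)$ and $(\rho_2-1,1/\rho_2)$, so
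$$\frac{P(x')}{P(x)}=\frac{1+\sum_{j\in L}t_j}{\prod_{j\in L}(1+t_j)}.$$
This ratio is less than $1$ when $|L|\ge2$. By continuity, there are a neighborhood of the critical parameters and a constant $\zeta>0$, both depending only on $n$ and $k$, such that in this neighborhood
$$x'_i\le n^2x_i,\qquad\text{and}\qquad P(x')\le e^{-\zeta}P(x)\ \text{ whenever }|L|\ge2. \tag{2}$$

The third lemma plays the role of the density argument in Lemma 1 of Yuen and Suksompong [2023]. They have all ratios of consecutive integers at their disposal, whereas we have only $\rho_1$ and $\rho_2$. This is where the assumption $k\ge3$ enters.

**Lemma 3.** *Let $3\le k\le n$. Then $b/a$ is irrational. Moreover, let $B,c>0$, and let $X$ be a nonempty closed set of positive vectors with product $c$. Suppose that $T_{ij}^{\rho}x\in X$ whenever $x\in X$, $x_i<B$, $j\ne i$, and $\rho\in\{\rho_1,\rho_2\}$. Then $X$ contains every $y\in(0,B)^n$ with $P(y)=c$.*

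*Proof.* If $b/a$ is rational, then $\rho_1^r=\rho_2^s$ for some integers $r>s\ge1$. This makes $M$ a root of $Z^r-(Z+1)^{r-s}$, a monic integer polynomial with constant term $-1$. The minimal polynomial of $M$ therefore has constant term $\pm1$. However, this minimal polynomial is either $Z-M$ or $Z^2-Z-(k-1)$, and both $M$ and $k-1$ exceed $1$. Hence $b/a$ is irrational.

It follows that $a\Lambda+b\Lambda$ is dense in the space of vectors with sum zero. Fix $x\in X$. Since $X$ is closed, it suffices to consider $y\in(0,B)^n$ such that
$$\ln x-\ln y=av+bw\qquad\text{for some }v,w\in\Lambda.$$
If $(v,w)\ne(0,0)$, then $av+bw$ is a nonzero vector with sum zero, so $av_i+bw_i<0$ for some $i$. Thus $x_i<y_i<B$, and $v_i<0$ or $w_i<0$.

If $v_i<0$, pick $j$ with $v_j>0$ and replace $x$ by $T_{ij}^{\rho_1}x\in X$. This adds $\mathbf e_i-\mathbf e_j$ to $v$. Otherwise, do the same with $w$ and $\rho_2$. Each step lowers $\sum_l(|v_l|+|w_l|)$ by $2$, so we eventually reach $x=y$. ∎

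We can now give the characterization. The case $k=n$ concerns the ordinary maximin share.

**Theorem 4.** *Let $3\le k\le n$, and let $f$ be a welfare function, not necessarily continuous. The following are equivalent:*

*(a) $f$ guarantees $\pi_k$-MMS$_k$.*

*(b) $f$ weakly guarantees $\pi_k$-MMS$_k$.*

*(c) $f(y)>f(z)$ for all $y,z\in[0,\infty)^n$ with $P(y)>P(z)$.*

Condition (c) means that, on positive-admitting profiles, the rule is MNW with some way of breaking ties. If $f$ is also continuous on $(0,\infty)^n$, then (c) makes $f$ a strictly increasing function of $P$ on that set, which is the form obtained by Yuen and Suksompong [2023]. In particular, a welfarist rule for $n\ge3$ agents that guarantees $\pi_n$-MMS must also satisfy EF1 on all positive-admitting profiles.

*Proof of Theorem 4.* Clearly (a) implies (b). Under (c), every allocation that can be chosen maximizes $P$, so (c) implies (a).

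Assume (b), and let $P(y)>P(z)$. If $P(z)=0$, then $z\notin U(y)$ by Lemma 1, and so $f(z)<f(y)$. Suppose therefore that $z$ is positive. Choose $B$ larger than all entries of $y$ and $z$, and define
$$D:=U(z)\cap[0,n^2B]^n .$$
This set is compact, contains $z$, and consists of positive vectors. Let $c>0$ be the minimum of $P$ on $D$, and let $X$ be the set of minimizers.

We verify the hypothesis of Lemma 3. Let $x\in X$ with $x_i<B$, let $j\ne i$, and let $\rho\in\{\rho_1,\rho_2\}$. Choose $J\subseteq N\setminus\{i\}$ of size $k-1$ containing $j$. For small $\eta>0$, set
$$H:=M+\eta,\qquad s_l:=\frac1{1+M+2\eta},\quad p_l:=\frac1{M+3\eta}\quad\text{for }l\in J\setminus\{j\}.$$
Define $p_j$ by $1+\sum_{l\in J}p_l=H$, and let
$$s_j:=\frac1{1+H+\eta}\ \text{ if }\rho=\rho_1,\qquad s_j:=1-\frac1{1+p_j+\eta}\ \text{ if }\rho=\rho_2 .$$
As $\eta\to0$, these parameters tend to the critical ones. They are chosen so that all $2(k-1)$ pairs $(t,r)$ in Lemma 2 satisfy $(1+t)r<1$, with one possible exception. The exception is agent $j$'s first pair if $\rho=\rho_1$, and her second pair if $\rho=\rho_2$.

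Let $x'$ be given by Lemma 2. By (2), we have $x'\in D$, so $P(x')\ge P(x)$. By (2) again, $|L|=1$, and the pair used must be the exceptional one. Thus $x'\to T_{ij}^\rho x$ as $\eta\to0$. Since $D$ is closed and $T_{ij}^\rho$ preserves products, $T_{ij}^\rho x\in X$.

Lemma 3 now shows that $(c/P(y))^{1/n}\,y\in X\subseteq U(z)$. Since $c\le P(z)<P(y)$, part 2 of Lemma 1 yields $f(y)>f(z)$. ∎

A simpler use of the set $X$ shows that, for any $k\ge2$, no welfare function weakly guarantees a fraction $\alpha\in(\pi_k,1]$. Take $x\in X$ and let $x_i$ be its smallest entry, so that $x_i<B$. Apply Lemma 2 with $H$ slightly below $M$, $p_j=(H-1)/(k-1)$, and $s_j=1/\rho_2$. Every pair then satisfies $(1+t)r<1$, so $x'\in D$ has product less than $c$, a contradiction.

### 3.2 Pairs of agents

To construct rules other than MNW, we need a sufficient condition. The following lemma extends the guarantee of Caragiannis et al. [2019], which is the case $f=P$ and $\sigma=0$. We say that $f$ *ranks zeros last* if every vector with a zero entry has lower welfare than every positive vector. Since $\rho_1<2<\rho_2$ and $\rho_1\rho_2>4$, the number
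$$\gamma:=\frac{\ln(2/\rho_1)}{\ln(\rho_2/2)}$$
lies in $(0,1)$.

**Lemma 5.** *Let $2\le k\le n$ and $\sigma\ge0$. Suppose that the welfare function $f$ ranks zeros last and that, for all positive $x$ and all $i\ne j$,*
$$f\big(T_{ij}(t,t^{-\gamma})x\big)\ge f(x)\qquad\text{for }t\ge1,\tag{3}$$
$$f\big(T_{ij}((1+\sigma)\rho,1/\rho)x\big)\ge f(x)\qquad\text{for }\rho\in\{\rho_1,\rho_2\}.\tag{4}$$
*Then $f$ guarantees $\alpha$-MMS$_k$ for $\alpha=1/(M+k\rho_2\sigma)$.*

*Proof.* Let $\bar\rho:=(\rho_1+\rho_2)/2=\rho_1\rho_2/2$. For $r\in[\rho_1,\bar\rho]$, define
$$r':=\rho_1+\rho_2-r,\qquad \ell:=\frac1{\rho_1}\Big(\frac r{\rho_1}\Big)^{-\gamma},\qquad \ell':=\frac1{\rho_2}\Big(\frac{r'}{\rho_2}\Big)^{-1/\gamma}.$$
The sum $\ell+\ell'$ is convex in $r$ and equals $1$ at both endpoints, so $\ell+\ell'\le1$. Moreover,
$$f\big(T_{ij}((1+\sigma)r,\ell)x\big)\ge f(x)\qquad\text{and}\qquad f\big(T_{ij}((1+\sigma)r',\ell')x\big)\ge f(x).\tag{5}$$
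For the first inequality, apply (4) with $\rho_1$ and then (3) with $t=r/\rho_1$. For the second, apply (4) with $\rho_2$ and then (3) with $i$ and $j$ exchanged and $t=(\rho_2/r')^{1/\gamma}$.

Let $A$ be chosen in a positive-admitting profile. Its utility vector $x$ is positive. Suppose that $\alpha$-MMS$_k$ fails for agent $i$ and group $S$, and measure agent $i$'s values in units of $x_i$. Her share then exceeds $H:=M+k\rho_2\sigma'$ for some $\sigma'>\sigma$. With $p:=(1+\sigma')\rho_1-1$, we have
$$H\ge2p,\qquad \frac{H-1}{k-1}\ge p,\qquad 1+H\ge(1+\sigma')\rho_2 .$$

Cap agent $i$'s value for each good at $H$. Every bundle of her maximin partition still has value at least $H$. Hence, for some $j\in S\setminus\{i\}$, the capped value of $A_j$ is at least $(kH-1)/(k-1)\ge H+p$. Some subset of $A_j$ has capped value in $[p,H]$: take a single good of value at least $p$ if there is one, and otherwise add goods until the value first reaches $p$.

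It follows that $A_j$ splits into two parts whose true values $d\le d'$ to agent $i$ satisfy $d\ge p$ and $d+d'\ge H+p$. Put $r:=\min\{(1+d)/(1+\sigma'),\,\bar\rho\}$. Then $r\in[\rho_1,\bar\rho]$, and
$$1+d\ge(1+\sigma')r,\qquad 1+d'\ge(1+\sigma')r'.$$

If agent $j$ values the second part at $\ell x_j$ or more, move the first part to agent $i$. Otherwise, $j$ values the first part at more than $(1-\ell)x_j\ge\ell'x_j$, and we move the second part to $i$. By (5) and $\sigma'>\sigma$, the welfare strictly increases in either case. This contradicts the choice of $A$. ∎

When $k=2$, the number $M$ is the golden ratio $\varphi=(1+\sqrt5)/2$, and the two ratios $\rho_1=\varphi$ and $\rho_2=\varphi^2$ are powers of the same number. The next theorem shows that, for continuous welfare functions, the guarantee forces invariance under this one ratio. Near MNW, it forces nothing more.

**Theorem 6.** *Let $n\ge2$, and let $f$ be a welfare function that is continuous on $(0,\infty)^n$.*

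*(a) If $f$ weakly guarantees $\pi_2$-MMS$_2$, then $f$ ranks zeros last and $f(T_{ij}^\varphi x)=f(x)$ for all positive $x$ and $i\ne j$.*

*(b) Conversely, if $f$ has these two properties and satisfies (3), where now $\gamma=0.787\ldots$, then $f$ guarantees $\pi_2$-MMS$_2$.*

*(c) In particular, $\pi_2$-MMS$_2$ is guaranteed by*
$$f(x)=\sum_{i\in N}\left(\ln x_i+\frac1{200}\sin\frac{2\pi\ln x_i}{\ln\varphi}\right),$$
*where $f(x)=-\infty$ if $P(x)=0$. This function is strictly concave on $(0,\infty)^n$, and in some positive-admitting profile its rule cannot choose any MNW allocation.*

*Proof.* Part (b) is Lemma 5 with $\sigma=0$.

For (c), let $\omega:=2\pi/\ln\varphi<13.1$ and write each summand as $\psi(\ln x_i)$, where $\psi(t)=t+\sin(\omega t)/200$. We have $\psi(t+\ln\varphi)=\psi(t)+\ln\varphi$ and $0.93<\psi'<1.07$. Since $0.93/1.07>\gamma$, the conditions of (b) hold. Strict concavity follows from $\psi''-\psi'\le(\omega^2+\omega)/200-1<0$.

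This $f$ is not a function of $P$, as one sees by comparing $\ln x=\frac{\pi}{2\omega}(\mathbf e_1+\mathbf e_2)$ with $\ln x=\frac\pi\omega\mathbf e_1$. By the characterization of Yuen and Suksompong [2023, Theorem 2], there is a positive-admitting profile in which no allocation maximizing $f$ is EF1. None of these allocations is an MNW allocation.

It remains to prove (a). Zeros are ranked last by Lemma 1. Fix a positive $z$ and agents $i\ne j$. Let $V$ be the set of pairs $(s,t)$ such that replacing $(z_i,z_j)$ by $(s,t)$ in $z$ gives a vector in $U(z)$. The set $V$ is closed and consists of positive pairs. By (1), it contains pairs with arbitrarily small $s$, as well as pairs with arbitrarily small $t$.

Let $h(s):=\min\{t:(s,t)\in V\}$. By continuity and strict monotonicity, $h(s)$ is the unique $t$ at which the welfare equals $f(z)$. The same holds with the coordinates exchanged, so $h$ is a decreasing bijection of $(0,\infty)$ and is therefore continuous.

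We claim that
$$h(\varphi s)+h(\varphi^2s)\le h(s)\qquad\text{for all }s>0.\tag{6}$$
Otherwise, there is an $s_j\in(0,1)$ with $(1-s_j)h(s)<h(\varphi s)$ and $s_jh(s)<h(\varphi^2s)$. Apply Lemma 2 at the point $(s,h(s))$ with $J=\{j\}$, $H=\varphi+\eta$, and $p_j=H-1$. It shows that $V$ contains $((\varphi+\eta)s,(1-s_j)h(s))$ or $((\varphi^2+\eta)s,s_jh(s))$. Both are impossible for small $\eta>0$. By symmetry, $h^{-1}$ also satisfies (6).

Define $Q(s):=sh(s)$ and $E(s):=Q(s)+\varphi^{-2}Q(\varphi s)$. Then $Q\le E\le\varphi Q$, and (6) says that $E(\varphi s)\le E(s)$. Thus $Q$ is bounded above as $s\to\infty$ and bounded away from zero as $s\to0$. The same is true of $\tilde Q(t):=th^{-1}(t)=Q(h^{-1}(t))$. Since $h^{-1}$ exchanges the two ends of $(0,\infty)$, both $Q$ and $\tilde Q$ are bounded above and away from zero everywhere. Hence
$$Q(s)=\sum_{r\ge0}(-\varphi^{-2})^rE(\varphi^rs).\tag{7}$$

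The sequence $(E(\varphi^ms))_{m\in\mathbb Z}$ is bounded and non-increasing. Let $E_\pm(s)$ be its limits as $m\to\pm\infty$. By (7), $Q(\varphi^ms)$ has the limits $Q_\pm(s)=E_\pm(s)/(1+\varphi^{-2})$, and $Q_+\le Q_-$. In the same way, $\tilde Q(\varphi^mt)$ has limits $\tilde Q_+(t)\le\tilde Q_-(t)$.

Consider a pair $(s,t)$ with $Q_+(s)<st<Q_-(s)$. The point $(\varphi^ms,\varphi^{-m}t)$ lies in $V$ for all large $m$, and outside $V$ for all sufficiently negative $m$. In terms of $\tilde Q$, this gives $\tilde Q_-(t)\le st\le\tilde Q_+(t)$, so $s$ is determined by $t$. By Fubini's theorem, the Borel set of these pairs has area zero, and therefore $Q_+(s)=Q_-(s)$ for almost every $s$.

For each such $s$, the sequence $E(\varphi^ms)$ is constant, and (7) gives $Q(\varphi s)=Q(s)$. By continuity, this holds for all $s$. Taking $s=z_i$, we get $h(\varphi z_i)=z_j/\varphi$, that is, $f(T_{ij}^\varphi z)=f(z)$. ∎

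### 3.3 Stability

Finally, we return to $k=n\ge3$ and consider rules that narrowly miss the fraction $\pi_n$. We measure the local disagreement between $f$ and the product by
$$\Delta(f):=\sup\left\{\ln\frac{P(y)}{P(z)}\ :\ z\text{ is positive},\ \ z/2\le y\le2z,\ \ f(y)\le f(z)\right\}.$$
Thus $0\le\Delta(f)\le n\ln2$, and $\Delta(P)=0$.

We use a consequence of Baker's theorem on linear forms in logarithms [Baker, 1975, Theorem 3.1]. Since $\rho_1$ and $\rho_2$ are algebraic and $b/a$ is irrational, there is a constant $K$, depending only on $n$, such that
$$|qa+q'b|\ge(2+|q|+|q'|)^{-K}\qquad\text{for all }(q,q')\in\mathbb Z^2\setminus\{(0,0)\}.\tag{8}$$

**Theorem 7.** *For every $n\ge3$, there are constants $C,\kappa>0$ with the following properties.*

*(a) If $0<\epsilon<\pi_n$ and a welfare function $f$ weakly guarantees $(\pi_n-\epsilon)$-MMS, then $\Delta(f)\le C\epsilon^\kappa$.*

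*(b) There are arbitrarily small $\epsilon>0$ for which some welfare function $f$, continuous on $(0,\infty)^n$, guarantees $(\pi_n-\epsilon)$-MMS and has $\Delta(f)\ge\sqrt\epsilon/C$.*

*Proof.* All constants below, including those in $O(\cdot)$, depend only on $n$.

We start with (b). By Dirichlet's approximation theorem, there are arbitrarily large integers $q$ such that $qb/a$ is within $1/q$ of an integer. Put $\omega:=2\pi q/a$ and $\nu:=(1-\gamma)/(1+\gamma)$. Define
$$\psi(t):=t+\frac\nu\omega\sin(\omega t),\qquad f(x):=\sum_{i\in N}\psi(\ln x_i),$$
with $f(x)=-\infty$ if $P(x)=0$.

Since $1-\nu\le\psi'\le1+\nu$, condition (3) holds. Also, $\psi(t+a)-\psi(t)=a$ and $|\psi(t+b)-\psi(t)-b|\le\nu a/q^2$, so (4) holds with some positive $\sigma=O(q^{-2})$. By Lemma 5, $f$ guarantees $(\pi_n-\epsilon)$-MMS for some positive $\epsilon=O(q^{-2})$. On the other hand, the vectors given by
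$$\ln z=\frac{\pi}{2\omega}(\mathbf e_1+\mathbf e_2),\qquad \ln y=-\frac{\pi}{2\omega}\mathbf e_1+\Big(\frac{3\pi}{2\omega}+\frac{2\nu}{\omega}\Big)\mathbf e_2$$
satisfy $f(y)\le f(z)$. For large $q$, this gives $\Delta(f)\ge2\nu/\omega=\Omega(1/q)$, which proves (b).

For (a), we may assume that $\epsilon$ is sufficiently small. Let $y,z$ be as in the definition of $\Delta(f)$, with $P(y)\ge P(z)$. Rescaling the arguments of $f$ preserves its guarantee, so we may take $z=(1,\dots,1)$. Let $D:=U(z)\cap[0,3n^2]^n$, and let $c\le1$ be the minimum of $P$ on $D$. Define
$$\operatorname{exc}(x):=\ln\frac{P(x)}c,\qquad y^*:=\Big(\frac c{P(y)}\Big)^{1/n}y .$$
Every $x\in D$ has $\operatorname{exc}(x)\ge0$ and, by Lemma 1, $\|\ln x\|=O(1)$. Also, $\|\ln y^*\|=O(1)$, and all entries of $y^*$ are at most $2$.

We will find $x\in D$ with $\|\ln x-\ln y^*\|=O(\delta)$, where $\delta:=\epsilon^\kappa$ and $\kappa$ is specified below. This suffices: by part 2 of Lemma 1, some $i$ has $y_i\le x_i$, and so
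$$\ln P(y)\le\ln(P(y)/c)=n\ln(y_i/y^*_i)=O(\delta).$$

*Step 1: a single move.* Fix an agent $i$. A *move* is a pair $(j,\tau)$ with $j\ne i$ and $\tau\in\{1,2\}$, and its weight is $1/((n-1)\rho_\tau)$. The weights sum to $1$, and we write $\mathbb E$ for the weighted average over moves. We show that there are constants $\theta_0,K_0>0$ for which the following holds.

> **Claim.** Let $x\in D$ with $x_i\le3$ and $\operatorname{exc}(x)\le\theta_0$. Let $\epsilon\le\theta\le\theta_0$, and let the numbers $\theta_{j\tau}\in[-\theta,\theta]$ satisfy $\mathbb E\,\theta_{j\tau}\ge K_0(\epsilon+\theta^2)$. Then there are a move $(j,\tau)$ and a vector $x'\in D$ such that
> $$\operatorname{exc}(x')=\operatorname{exc}(x)+\theta_{j\tau},\qquad \ln x'=\ln x+(\ln\rho_\tau)(\mathbf e_i-\mathbf e_j)+O(\theta).$$

To see this, set
$$H:=\frac1{\pi_n-2\epsilon},\qquad s_j:=\frac{e^{\theta_{j2}}}{1+H},\qquad p_j:=\frac{e^{\theta_{j1}}}{1-s_j}-1 .$$
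These parameters are within $O(\theta)$ of the critical ones. Expanding gives $p_j=1/M+\rho_1^2(\theta_{j1}/\rho_1+\theta_{j2}/\rho_2)+O(\epsilon+\theta^2)$. Hence
$$1+\sum_{j\ne i}p_j=M+(n-1)\rho_1^2\,\mathbb E\,\theta_{j\tau}+O(\epsilon+\theta^2),$$
which is at least $H=M+O(\epsilon)$ if $K_0$ is large.

Let $x'$ be given by Lemma 2. If $\theta_0$ is small enough, and in particular less than $\zeta$, then (2) yields $x'\in D$ and $|L|=1$. The Claim follows because $(1+p_j)(1-s_j)=e^{\theta_{j1}}$ and $(1+H)s_j=e^{\theta_{j2}}$.

*Step 2: integer coordinates.* Dirichlet's theorem gives integers $q,q'$ of size $O(1/\delta)$, not both zero, with $|qa+q'b|\le\delta$. By (8), $|qa+q'b|\ge\delta^{O(1)}$. Multiples of this number approximate any real number of size $O(1)$ to within $\delta$, using coefficients of size $\delta^{-O(1)}$.

Start from an $x\in D$ with $\operatorname{exc}(x)=0$. The entries of $\ln x-\ln y^*$ sum to zero. Approximating the first $n-1$ of them, we obtain $v,w\in\Lambda$ and a constant $K_1\ge1$ such that
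$$\ln x-\ln y^*=av+bw+O(\delta),\qquad \|v-Mw\|\le\delta^{-K_1}.\tag{9}$$
Whenever the Claim produces a move $(j,\tau)$, we replace $x$ by $x'$ and add $\mathbf e_i-\mathbf e_j$ to $v$ if $\tau=1$, or to $w$ if $\tau=2$. This changes the error term in (9) by $O(\theta)$. Our goal is to reach $v=w=0$.

*Step 3: making $v$ and $w$ bounded.* Let $Y:=v-Mw$. A move changes $Y$ by $\xi_{j1}=\mathbf e_i-\mathbf e_j$ or by $\xi_{j2}=-M(\mathbf e_i-\mathbf e_j)$. Since $1/\rho_1=M/\rho_2$, we have $\mathbb E\,\xi=0$. Also $\|\xi\|^2\le2n^2$ and, as the entries of $Y$ sum to zero,
$$\mathbb E\langle Y,\xi\rangle^2\ge\frac1{n-1}\sum_{j\neq i}(Y_i-Y_j)^2\ge\frac{\|Y\|^2}n .$$

We use $W(Y):=\|Y\|^{-d}$ with $d:=3n^3$, a standard barrier function from the theory of elliptic equations. By Taylor's theorem, there is a constant $R$ such that, for $\|Y\|\ge R$,
$$\mathbb E\,W(Y+\xi)-W(Y)\ge\frac d2\Big(\frac{d+2}n-2n^2\Big)\|Y\|^{-d-2}-O(\|Y\|^{-d-3})\ge2\|Y\|^{-d-2}.\tag{10}$$
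We take $R$ large enough that $W(Y)$ and all $W(Y+\xi)$ are at most $1/2$ for such $Y$.

Set $\beta:=\delta^{K_1(d+2)}$ and $\eta:=\beta\delta$. Choose $\kappa:=1/(2K_1(d+2)+2)$, so that $\epsilon=\eta^2$. As long as $\|Y\|\ge R$, let $i$ be an agent with smallest $x_i$, and apply the Claim with
$$\theta:=\eta,\qquad \theta_{j\tau}:=\eta\big(W(Y+\xi_{j\tau})-W(Y)-\beta\big).$$

We check that this is legitimate and terminates. Let $Y^0$ be the initial value of $Y$; there is nothing to do if $\|Y^0\|<R$. Otherwise, after $m$ applications,
$$0\le\operatorname{exc}(x)=\eta\big(W(Y)-W(Y^0)-m\beta\big).$$
It follows that $\operatorname{exc}(x)\le\eta$, $\;m\le1/\beta$, and $\|Y\|\le\|Y^0\|\le\delta^{-K_1}$. The smallest entry of $x$ is thus at most $e^{\eta/n}\le3$. If $\|Y\|\ge R$ still holds, then (10) gives $\mathbb E\,\theta_{j\tau}\ge\eta\beta$, which exceeds $K_0(\epsilon+\eta^2)=2K_0\eta\beta\delta$ for small $\delta$. So the Claim applies again.

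The process therefore stops after at most $1/\beta$ applications, having added $O(\eta/\beta)=O(\delta)$ to the error in (9). At that point, both $v-Mw$ and $av+bw$ have norm $O(1)$. Since $b+Ma\ne0$, so do $v$ and $w$.

*Step 4: reaching $v=w=0$.* The procedure in the proof of Lemma 3 now prescribes $O(1)$ moves that lead to $v=w=0$. In each of them, agent $i$ satisfies $av_i+bw_i<0$, so $x_i\le y_i^*e^{O(\delta)}\le3$.

We force these moves one at a time. Suppose that $\operatorname{exc}(x)\le\sigma$, where initially $\sigma=\eta$. Let $K_2:=3(n-1)\rho_2$. Assign the number $K_2\sigma$ to the prescribed move and $-2\sigma$ to every other move. The weighted average is at least $\sigma$, so the Claim applies with $\theta=K_2\sigma$, provided that $\eta\le\sigma=O(\eta)$ and $\delta$ is small. Since $\operatorname{exc}(x')\ge0$, the Claim must produce the prescribed move. We then replace $\sigma$ by $(K_2+1)\sigma$.

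There are only $O(1)$ moves, so $\sigma=O(\eta)$ throughout and the error in (9) remains $O(\delta)$. We end with $v=w=0$, and hence with $\|\ln x-\ln y^*\|=O(\delta)$, as required. ∎
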